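\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ind}{ind}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Uniqueness of moment completions and the comparison of patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study uniqueness in Stieltjes moment problems with missing entries, for arbitrary measures and arbitrary infinite patterns containing $0$. Either the specified moments determine the measure, or they determine none of the missing moments. The main theorem decides when one pattern is at least as informative as another: every measure determined by its moments of orders $0=q_0<q_1<\cdots$ is determined by those of orders $0=p_0<p_1<\cdots$ if and only if $p_n\le q_n$ for all large $n$. It follows that every measure has a critical density of moments, above which it can be recovered and below which it cannot. Applications to Hamburger moment completions are included.
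\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\M$ be the set of positive Borel measures $\mu$ on $[0,\infty)$ whose moments
\begin{equation*}
s_z(\mu):=\int_{[0,\infty)} x^z \dd\mu(x),\qquad z\ge 0,
\end{equation*}
are all finite; here $0^0=1$. The sequence $\{s_k(\mu)\}_{k\in\N_0}$ is the \emph{Stieltjes moment sequence} of $\mu$. For a measure on all of $\R$ one speaks of a \emph{Hamburger moment sequence}. The basic existence theorem goes back to Stieltjes' memoir of 1894.

\begin{thm}[Stieltjes]
A real sequence $\{s_k\}_{k\in\N_0}$ is a Stieltjes moment sequence if and only if the Hankel matrices $[s_{i+j}]_{i,j=0}^n$ and $[s_{i+j+1}]_{i,j=0}^n$ are positive semidefinite for every $n$.
\end{thm}
\begin{proof}
See (\cite{Widder}, Chapter III).
\end{proof}

Suppose that only some of the moments are known. Following Choi and Jafari \cite{CJ}, we call such data a \emph{partial sequence}, and the set of specified positions its \emph{pattern}. A \emph{completion} is a moment sequence that agrees with the data. Motivated by incomplete measurements, Choi and Jafari looked for patterns on which the obvious positivity conditions guarantee a completion. When the data come from an actual measure, a completion is known to exist, and what matters is whether the lost entries can be recovered. We say that a missing entry is \emph{forced} if it has the same value in every completion.

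Until Section 6, completions are Stieltjes moment sequences. We always assume that $s_0$ is specified, as it is for probability distributions. It is convenient to admit moments of real order.

\begin{defn}
A \emph{pattern} is an infinite set $P=\{0=p_0<p_1<\cdots\}$ of real numbers with $\sum_{n\ge1}p_n^{-2}<\infty$. For $\mu\in\M$ put
\begin{equation*}
V_P(\mu):=\{\nu\in\M~:~s_p(\nu)=s_p(\mu)\text{ for all }p\in P\}.
\end{equation*}
The pattern $P$ \emph{determines} $\mu$ if $V_P(\mu)=\{\mu\}$.
\end{defn}

Every infinite subset of $\N_0$ that contains $0$ is a pattern. For such a set, the completions of $\{s_k(\mu)\}_{k\in P}$ are the moment sequences of the members of $V_P(\mu)$.

\begin{ex}\label{ex:exp}
Let $\dd\mu=e^{-x}\dd x$. By Carleman's criterion in the variable $x^2$, the partial sequence
\begin{equation*}
1,~?,~2!,~?,~4!,~?,~6!,~\ldots
\end{equation*}
has only the completion $\{k!\}$. Now let $d>2$ and $\phi=\pi/d$. For $|\varepsilon|\le1$ the nonnegative density $e^{-x}\big(1+\varepsilon\sin(x\tan\phi-\phi)\big)$ has the moments
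\begin{equation*}
\Gamma(z+1)\big(1+\varepsilon(\cos\phi)^{z+1}\sin\phi z\big).
\end{equation*}
Thus $d\N_0$ does not determine $\mu$. Taking $d=3$, we see that no missing entry of
\begin{equation*}
1,~?,~?,~3!,~?,~?,~6!,~\ldots
\end{equation*}
is forced.
\end{ex}

\begin{ex}\label{ex:three}
Consider the patterns
\begin{equation*}
\{0,1,3,5,\ldots\},\qquad \{0,2,4,6,\ldots\},\qquad \{0,3,5,7,\ldots\}.
\end{equation*}
They have the same density, and the second meets the others only at $0$. Nevertheless, by Theorem \ref{thm:main} they are strictly ordered. Each of them determines all the measures that the next one determines, and some others as well.
\end{ex}

This paper shows that both examples are instances of general laws, which hold without any assumption on the growth of the moments or the regularity of the measure. Section 2 reviews earlier work and collects standard facts, and Section 3 treats finitely many specified entries.

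In Section 4 we construct two completions that give the extreme values of all the missing entries at once. We deduce that \emph{if one missing entry is forced, then the measure is determined}. Otherwise any finitely many missing entries can be varied independently. We also show that exchanging finitely many specified positions for equally many others never affects determinacy.

Section 5 contains the main result. For any two patterns $P$ and $Q$,
\begin{equation*}
\begin{array}{c}\text{$P$ determines every measure}\\ \text{that $Q$ determines}\end{array}
\quad\Longleftrightarrow\quad p_n\le q_n\ \text{ for all large }n.
\end{equation*}
As a consequence, every $\mu\in\M$ has a critical density $\theta(\mu)$. All patterns of larger density determine $\mu$, and no pattern of smaller density does.

In Section 6 we pass to the real line. For symmetric Hamburger data the dichotomy holds separately for the even and the odd entries. We obtain a density criterion there too, and we show by an example that the comparison theorem fails for general measures on $\R$.

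\section{Preliminaries}

We begin with what is known about uniqueness. By the M\"untz--Sz\'asz theorem, a pattern determines all compactly supported measures if and only if $\sum_{n\ge1}1/p_n=\infty$ (see \cite{BE}). In 1939, R.~P.~Boas studied the moment problem on the half-line with general exponents \cite{Boas}, and in 1946 W.~H.~J.~Fuchs gave a sufficient condition of Carleman type for it \cite{Fuchs}. In 1955, P.~Malliavin obtained sharp results on the underlying uniqueness problem for analytic functions \cite{Malliavin}; see \cite{Horvath,Yang} for later work. These theorems concern classes of measures defined by a growth bound or by a weight. The determinacy of an individual measure is not a matter of growth alone.

A second group of results concerns special patterns. Arithmetic progressions correspond to powers of a random variable, which have been examined for many distributions \cite{Berg,Lin}. S.~Aryal, H.~Choi and F.~Jafari showed that indeterminacy passes from a Hamburger moment sequence to its arithmetic subsequences with even offset (\cite{ACJ}, Theorem 3.2). A.~Dyachenko proved that a moment sequence tolerates all small changes of finitely many entries exactly when it is indeterminate \cite{Dyachenko}. He also related the changes that remain possible in the determinate case to the index of determinacy of C.~Berg and A.~J.~Dur\'an \cite{BD}.

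For finitely many specified moments there is the classical theory of Chebyshev, Markov and Krein \cite{KS,KN}. Lemmas \ref{lem:boundary}, \ref{lem:factor}, \ref{lem:quad} and \ref{lem:cms} belong to it, and we prove them in the forms that we need. Lemma \ref{lem:compare} is a counterpart, for quadrature formulas, of P.~W.~Smith's theorem that a monomial is approximated better by monomials with closer exponents \cite{Smith}. For $P=\N_0$ the two extreme measures of Section 4 go back to Stieltjes, and are now called the Friedrichs and Krein solutions \cite{BS,Simon}.

The following facts are standard. They are Descartes' rule, the uniqueness theorem for the Mellin transform, and Helly's selection theorem combined with uniform integrability.

\begin{prop}\label{prop:facts}
$(1)$ A nontrivial real linear combination of $n+1$ distinct real powers of $x$ has at most $n$ zeros in $(0,\infty)$, counted with multiplicity.

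$(2)$ If the moments $s_z(\sigma)$ of a signed measure converge absolutely and vanish for all $z$ in an open interval, then $\sigma$ vanishes on $(0,\infty)$.

$(3)$ Let $\nu_j\in\M$, and let $s_0(\nu_j)$ and $s_b(\nu_j)$ be bounded for some $b>0$. Then, along a subsequence, $\nu_j$ converges weakly to a finite measure $\nu$, with $s_z(\nu_j)\to s_z(\nu)$ for $0\le z<b$ and $s_b(\nu)\le\liminf s_b(\nu_j)$. If the hypothesis holds for arbitrarily large $b$, then $\nu\in\M$ and all moments converge.
\end{prop}

\begin{defn}
The \emph{index} $\ind\eta$ of a finitely supported measure $\eta\in\M$ is twice the number of its atoms in $(0,\infty)$, plus one if $0$ is an atom.
\end{defn}

For a pattern $P$ we write $P_n:=\{p_0,\ldots,p_{n-1}\}$. For a finite set $A=\{0=a_0<\cdots<a_n\}$ put
\begin{equation*}
\bs_A(\nu):=\big(s_{a_0}(\nu),\ldots,s_{a_n}(\nu)\big),\qquad C_A:=\{\bs_A(\nu):\nu\in\M\}.
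\end{equation*}
The convex cone $C_A$ lies in the nonnegative orthant. Its interior $C_A^\circ$ is nonempty, because distinct powers are linearly independent.

Let $n\ge1$. The vector $e=(0,\ldots,0,1)$ is the limit of $\bs_A(R^{-a_n}\delta_R)$ as $R\to\infty$. Hence $C_A^\circ$ is stable under raising the last coordinate. Deleting that coordinate maps $C_A^\circ$ onto $C^\circ_{A\setminus\{a_n\}}$ (\cite{Rockafellar}, Theorem 6.6). Therefore
\begin{equation}\label{eq:extend}
c\in C^\circ_{A\setminus\{a_n\}}\quad\Longrightarrow\quad (c,t)\in C_A^\circ\ \text{ for all large }t.
\end{equation}

\begin{lem}\label{lem:boundary}
Let $A=\{0=a_0<\cdots<a_n\}$ with $n\ge1$. Every boundary point of $C_A$ has the form $\bs_A(\eta)+\gamma e$, where $\gamma\ge0$ and $\ind\eta\le n$. If $\gamma>0$, then $\ind\eta\le n-1$.
\end{lem}
\begin{proof}
By Proposition \ref{prop:facts}(3), the point equals $\bs_A(\eta)+\gamma e$ for a finite positive measure $\eta$ and some $\gamma\ge0$. A supporting hyperplane gives a nonzero function $u(x)=\sum u_ix^{a_i}$, nonnegative on $[0,\infty)$, with $\int u\dd\eta+\gamma u_n=0$. Since $u_n\ge0$, both terms vanish, and $\eta$ is carried by the zeros of $u$. Each positive zero is at least double, and $u(0)=0$ means $u_0=0$. So Proposition \ref{prop:facts}(1) gives $\ind\eta\le n$. If $\gamma>0$, then $u_n=0$ and the bound improves by one.
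\end{proof}

\section{Truncated Moment Completions}

In this section we complete finitely many moments by a measure with few atoms. We find a formula for the resulting error, and we examine how the error depends on the specified positions.

\begin{defn}
A signed measure $\sigma$ has \emph{type $k$} if $[0,\infty)$ is a disjoint union of intervals $I_k,\ldots,I_1,I_0$, listed from left to right, such that $(-1)^i\sigma$ is a nonnegative measure on $I_i$. The intervals may be single points or empty.
\end{defn}

In particular, a measure of type $k$ also has type $k+1$.

\begin{lem}\label{lem:factor}
Let $\sigma$ be a finite signed measure of type $k$, and let $J=\{z>0:s_z(|\sigma|)<\infty\}$. Suppose that $s_{a_i}(\sigma)=0$, where $0\le a_1<\cdots<a_k<\sup J$. Then there is a measure $\beta\ge0$ on $(0,\infty)$ such that
\begin{equation*}
s_z(\sigma)=(z-a_1)\cdots(z-a_k)\,s_z(\beta)\quad\text{for all }z\in J.
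\end{equation*}
If $s_z(\sigma)=0$ at one more point of $J$, then $\sigma$ vanishes on $(0,\infty)$.
\end{lem}
\begin{proof}
Let $k\ge1$ and $a=a_1$. Define
\begin{equation*}
G(x):=\int_{(x,\infty)}t^a\dd\sigma(t)=-\int_{[0,x]}t^a\dd\sigma(t),\qquad \dd\sigma':=x^{-a-1}G(x)\dd x.
\end{equation*}
Apply Fubini's theorem, using the first expression for $G$ when $z>a$ and the second when $z<a$. It shows that $s_z(|\sigma'|)<\infty$ and
\begin{equation}\label{eq:step}
s_z(\sigma)=(z-a)\,s_z(\sigma')
\end{equation}
for $z\in J\setminus\{a\}$. The same then holds at $z=a$ if $a>0$, since $a$ is interior to $J$.

The function $(-1)^iG$ is nonincreasing on $I_i$. Together with the two expressions for $G$, this gives the following property.
\begin{itemize}
\item[$(*)$] Each $I_i$ splits into a left part $I_i'$, on which $(-1)^iG\ge0$, and a right part $I_i''$, on which $(-1)^iG\le0$. Moreover, $I_0''$ and $I_k'$ can be taken empty.
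\end{itemize}
The intervals $I_{i+1}''\cup I_i'$, $0\le i<k$, show that $\sigma'$ has type $k-1$.

By \eqref{eq:step}, the moments of $\sigma'$ of orders $a_2,\ldots,a_k$ vanish. These orders lie in $J$, so the step can be repeated. After $k$ steps we reach a measure of type $0$, whose restriction to $(0,\infty)$ is $\beta$. One more zero forces $\beta=0$, and then Proposition \ref{prop:facts}(2) applies.
\end{proof}

\begin{lem}\label{lem:quad}
Let $A=\{0=a_0<\cdots<a_{n-1}\}$ with $n\ge1$.

$(1)$ Let $\ind\eta\le n$. Let $\nu$ be a positive measure on $[0,\infty)$ with $\bs_A(\nu)=\bs_A(\eta)$ and with a finite moment of some order larger than $a_{n-1}$. Then
\begin{equation}\label{eq:error}
s_z(\nu)-s_z(\eta)=(z-a_0)\cdots(z-a_{n-1})\,s_z(\beta)
\end{equation}
whenever $z>0$ and $s_z(\nu)<\infty$. Here $\beta\ge0$ is a measure on $(0,\infty)$, and $\beta\neq0$ unless $\nu=\eta$.

$(2)$ For each $\mu\in\M$ there is exactly one measure $\mu_A$ with $\ind\mu_A\le n$ and $\bs_A(\mu_A)=\bs_A(\mu)$.
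\end{lem}
\begin{proof}
(1) The negative part of $\nu-\eta$ is carried by atoms of $\eta$. Take its atoms as the odd-numbered intervals, and the components of their complement as the even-numbered ones. An atom in $(0,\infty)$ adds two to the type, and an atom at $0$ adds one. Thus $\nu-\eta$ has type $n$, and Lemma \ref{lem:factor} gives \eqref{eq:error}. If $\beta=0$, the two measures agree on $(0,\infty)$ and have the same mass, so they are equal.

(2) Choose $a_n>a_{n-1}$ and put $B=A\cup\{a_n\}$. Lower the last coordinate of $\bs_B(\mu)$ until the boundary of $C_B$ is reached. Lemma \ref{lem:boundary} then supplies $\mu_A$. If there were two such measures, then by (1) each would have a larger moment of order $a_n$ than the other.
\end{proof}

We call $\mu_A$ the \emph{quadrature} of $\mu$ on $A$. It depends only on $\bs_A(\mu)$. By \eqref{eq:error}, for $0<z<a_1$ it overestimates $s_z(\mu)$ when $n$ is even and underestimates it when $n$ is odd. The next lemma says that the error grows when the specified positions move to the right. For $n=2$ it is Lyapunov's inequality.

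\begin{lem}\label{lem:compare}
Let $A=\{0=a_0<\cdots<a_{n-1}\}$ and $B=\{0=b_0<\cdots<b_{n-1}\}$, where $n\ge2$ and $a_i\le b_i$ for all $i$. Then for every $\mu\in\M$,
\begin{equation*}
(-1)^n\big(s_z(\mu_B)-s_z(\mu_A)\big)\ge0\quad\text{for }0<z<a_1.
\end{equation*}
\end{lem}
\begin{proof}
We can pass from $A$ to $B$ by raising one element at a time, starting with the largest. So we may assume that $a_j<b_j$ for a single $j\ge1$, and that the other elements agree. Put $\pi(z)=\prod_{i\ne j}(z-a_i)$.

If $n=2m$, each of $\mu_A$ and $\mu_B$ has at most $m$ atoms. If $n=2m+1$, each has at most $m$ atoms other than $0$. In both cases $\mu_B-\mu_A$ is carried by at most $n$ points, so it or its negative has type $n-1$. Its moments vanish at the $n-1$ common positions. By Lemma \ref{lem:factor},
\begin{equation*}
s_z(\mu_B)-s_z(\mu_A)=\varepsilon\,\pi(z)\,s_z(\beta)\quad\text{for all }z>0,
\end{equation*}
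with $\varepsilon=\pm1$ and $\beta\ge0$.

At $z=b_j$ the left side equals $s_{b_j}(\mu)-s_{b_j}(\mu_A)$. By \eqref{eq:error}, this is a nonnegative multiple of $(b_j-a_j)\pi(b_j)$. Since $\pi(b_j)\ne0$, either $\varepsilon=1$ or $\beta=0$. Finally, for $0<z<a_1$ the product $\pi(z)$ has exactly $n-2$ negative factors.
\end{proof}

We also need the Chebyshev--Markov--Stieltjes inequalities.

\begin{lem}\label{lem:cms}
Let $P$ be a pattern, $\mu\in\M$, $\xi>0$ and $n\ge3$. There is $\eta\in\M$ with $\bs_{P_n}(\eta)=\bs_{P_n}(\mu)$ such that
\begin{equation}\label{eq:cms}
\eta\big((\xi,\infty)\big)\le\nu\big((\xi,\infty)\big)\le\eta\big([\xi,\infty)\big)\quad\text{for all }\nu\in V_P(\mu).
\end{equation}
\end{lem}
\begin{proof}
Let $A=\{p_0,\ldots,p_n\}$, and let $\rho\ge0$ be the largest number for which $\bs_A(\mu-\rho\delta_\xi)$ lies in the closure of $C_A$. By Lemma \ref{lem:boundary} there are $k\in\{n-1,n\}$ and a measure $\eta'$ with $\ind\eta'\le k$ such that $\eta:=\eta'+\rho\delta_\xi$ has the same moments as $\mu$ at $p_0,\ldots,p_k$.

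Let $\nu\in V_P(\mu)$. If $\xi$ is an atom of $\eta'$, then $\ind\eta\le k$, and $\nu=\eta$ by Lemma \ref{lem:quad}(1). Otherwise choose intervals $I_k,\ldots,I_0$ for $\nu-\eta'$ as in the proof of that lemma, adding empty intervals on the left if necessary. Then $\xi$ is interior to some $I_i$ with $i$ even. Put $\sigma=\nu-\eta$ and
\begin{equation*}
G(x)=\sigma\big((x,\infty)\big)=-\sigma\big([0,x]\big).
\end{equation*}
It suffices to show that $G(\xi-)\le0\le G(\xi)$.

Suppose that this fails. We claim that $G$ has property $(*)$. On the intervals other than $I_i$ this holds as before. Also, $G$ is nonincreasing on each of $L=I_i\cap[0,\xi)$ and $L'=I_i\cap[\xi,\infty)$. It is nonnegative on $L'$ if $i=0$, and nonpositive on $L$ if $i=k$. There are two cases.

(i) If $G(\xi)<0$, then $i\ne0$ and $G<0$ on $L'$. Split $L$ according to the sign of $G$, and join $L'$ to the right part.

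(ii) If $G(\xi-)>0$, then $i\ne k$ and $G>0$ on $L$. Split $L'$ according to the sign of $G$, and join $L$ to the left part.

This proves the claim. Hence the finite measure $x^{p_1-1}G(x)\dd x$ has type $k-1$. By \eqref{eq:step} with $a=0$, its moments vanish at the $k\ge2$ orders $p_j-p_1$, $1\le j\le k$. Lemma \ref{lem:factor} gives $G=0$ almost everywhere, which contradicts both (i) and (ii).
\end{proof}

\section{Stieltjes Moment Completions}

We now let the number of specified entries tend to infinity. The sign of the error \eqref{eq:error} passes to the limit at once. The difficulty is that the limit might vanish at some missing positions and not at others. Logarithmic convexity rules this out.

Call a function $E:\Omega\to[0,\infty)$ on a set $\Omega\subset\R$ \emph{log-convex} if
\begin{equation}\label{eq:holder}
E\big(ta+(1-t)b\big)\le E(a)^tE(b)^{1-t}
\end{equation}
whenever $0<t<1$ and the three points lie in $\Omega$. By H\"older's inequality, $z\mapsto s_z(\beta)$ is log-convex when $\beta\ge0$.

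\begin{lem}\label{lem:limit}
Let $P$ be a pattern and $\Omega=(0,\infty)\setminus P$. Suppose that the functions
\begin{equation*}
D_n(z)=|z-p_1|\cdots|z-p_n|\,E_n(z)
\end{equation*}
converge pointwise on $\Omega$ to a finite limit $D$ as $n\to\infty$ along some sequence, and that each $E_n$ is log-convex on $\Omega$. Then $D$ vanishes either everywhere or nowhere on $\Omega$.
\end{lem}
\begin{proof}
Let $W_n(z)=\prod_{i=1}^n(1-z/p_i)e^{z/p_i}$. Since $\sum p_i^{-2}<\infty$, these products converge to a function $W$ with no zeros in $\Omega$. The quotient
\begin{equation*}
\frac{D_n(z)}{|W_n(z)|}=p_1\cdots p_n\,e^{-z(1/p_1+\cdots+1/p_n)}E_n(z)
\end{equation*}
is log-convex, and therefore so is its limit $D/|W|$. Suppose that $D(a)=0$ for some $a\in\Omega$. Every other $z\in\Omega$ lies strictly between $a$ and some $b\in\Omega$, so $D(z)=0$ by \eqref{eq:holder}.
\end{proof}

\begin{thm}\label{thm:extreme}
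Let $P$ be a pattern and $\mu\in\M$. The limits
\begin{equation*}
\mu_P^+:=\lim_{m\to\infty}\mu_{P_{2m}},\qquad \mu_P^-:=\lim_{m\to\infty}\mu_{P_{2m+1}}
\end{equation*}
exist, weakly and with convergence of all moments, and they belong to $V_P(\mu)$. If $\nu\in V_P(\mu)$ and $p_j<z<p_{j+1}$, then
\begin{equation}\label{eq:range}
(-1)^js_z(\mu_P^-)\le(-1)^js_z(\nu)\le(-1)^js_z(\mu_P^+).
\end{equation}
The first inequality is strict unless $\nu=\mu_P^-$, and the second is strict unless $\nu=\mu_P^+$.
\end{thm}
\begin{proof}
For each $p\in P$ we have $s_p(\mu_{P_n})=s_p(\mu)$ for large $n$. By Proposition \ref{prop:facts}(3), every subsequence of $\{\mu_{P_{2m}}\}$ has a further subsequence that converges, with all moments, to a member of $V_P(\mu)$. Let $\mu^+$ be such a limit.

For $\nu\in V_P(\mu)$, Lemma \ref{lem:quad} gives
\begin{equation}\label{eq:errorP}
\frac{s_z(\nu)-s_z(\mu_{P_n})}{z}=(z-p_1)\cdots(z-p_{n-1})\,s_z(\beta_n),\qquad\beta_n\ge0.
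\end{equation}
When $n>j$, the product has the sign $(-1)^{n-1-j}$ on $(p_j,p_{j+1})$. This proves the second inequality in \eqref{eq:range} for $\mu^+$.

Apply Lemma \ref{lem:limit} to the absolute value of \eqref{eq:errorP}. It shows that if $s_z(\nu)=s_z(\mu^+)$ at one positive $z\notin P$, then the same is true at all of them. In that case $\nu=\mu^+$, by Proposition \ref{prop:facts}(2) and the equality of the masses.

Thus $\mu^+$ is the only maximizer of $s_{p_1/2}$ on $V_P(\mu)$. So it does not depend on the subsequence, and the whole sequence $\mu_{P_{2m}}$ converges. The argument for odd $n$ is the same, with the opposite sign.
\end{proof}

Since $V_P(\mu)$ is convex, the possible values of a missing moment $s_z$ fill the interval with endpoints $s_z(\mu_P^\pm)$. The theorem also gives a criterion in terms of the specified entries alone. For any one fixed positive $z\notin P$,
\begin{equation}\label{eq:criterion}
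P\text{ determines }\mu\quad\Longleftrightarrow\quad s_z(\mu_P^+)=s_z(\mu_P^-).
\end{equation}

Next we find the effect of specifying one more entry. The answer does not depend on which entry it is.

\begin{thm}\label{thm:onemore}
Let $P$ be a pattern, $\mu\in\M$ and $z\in(0,\infty)\setminus P$. Then $P\cup\{z\}$ determines $\mu$ if and only if $\mu=\mu_P^+$ or $\mu=\mu_P^-$.
\end{thm}
\begin{proof}
The condition is sufficient by the strictness in Theorem \ref{thm:extreme}. Suppose that it fails. Then $s_z(\mu)$ lies strictly between $s_z(\mu_P^-)$ and $s_z(\mu_P^+)$.

The measures $\mu_P^\pm$ are distinct and have equal masses. So the right continuous functions $x\mapsto\mu_P^\pm((x,\infty))$ differ at every point of some open interval in $(0,\infty)$. Choose $\xi$ in this interval which is an atom of neither measure, and let $h>0$ be the absolute difference of the two functions at $\xi$.

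Let $\eta_n$ be the measure given by Lemma \ref{lem:cms}. Applying \eqref{eq:cms} to both $\mu_P^+$ and $\mu_P^-$, we get $\eta_n(\{\xi\})\ge h$. A subsequence of $\{\eta_n\}$ converges weakly to some $\eta\in V_P(\mu)$. Since $\{\xi\}$ is closed, $\eta(\{\xi\})\ge h$.

For every small $\varepsilon>0$ we can choose $t\in[0,1]$ so that
\begin{equation*}
\varepsilon\eta+(1-\varepsilon)\big(t\mu_P^++(1-t)\mu_P^-\big)
\end{equation*}
has the moment $s_z(\mu)$ at $z$. These measures belong to $V_{P\cup\{z\}}(\mu)$, and they have different masses at $\xi$. Hence $P\cup\{z\}$ does not determine $\mu$.
\end{proof}

\begin{cor}\label{cor:exchange}
If two patterns satisfy $|P\setminus Q|=|Q\setminus P|<\infty$, then they determine the same measures.
\end{cor}
\begin{proof}
By exchanging one element at a time, we may assume that $P=R\cup\{p\}$ and $Q=R\cup\{q\}$, where $R=P\cap Q$. By Theorem \ref{thm:onemore}, each of them determines $\mu$ exactly when $\mu\in\{\mu_R^+,\mu_R^-\}$.
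\end{proof}

\begin{thm}\label{thm:dichotomy}
Let $P$ be a pattern and $\mu\in\M$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $P$ determines $\mu$.
\item[(ii)] For every nonempty finite set $F\subset(0,\infty)\setminus P$, the set
\begin{equation*}
K_F=\big\{(s_z(\nu))_{z\in F}~:~\nu\in V_P(\mu)\big\}
\end{equation*}
has an interior point in $\R^F$.
\end{enumerate}
In particular, if $P\subset\N_0$ and one missing entry is forced, then both the completion and its representing measure are unique.
\end{thm}
\begin{proof}
Clearly (i) excludes (ii). Suppose that (i) fails. We use induction on $|F|$, for all patterns and measures at once. Take $z\in F$. By \eqref{eq:criterion}, $s_z(\mu_P^+)\ne s_z(\mu_P^-)$, which settles the case $|F|=1$.

Let $|F|>1$ and $\nu=(\mu_P^++\mu_P^-)/2$. Then $\nu_P^\pm=\mu_P^\pm$, so $P\cup\{z\}$ does not determine $\nu$ by Theorem \ref{thm:onemore}. By the induction hypothesis, $K_F$ contains a nonempty relatively open subset of the hyperplane $s_z=s_z(\nu)$. It also contains a point outside this hyperplane, and it is convex. Hence it has an interior point.
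\end{proof}

\section{Comparison of Patterns}

We can now decide exactly when one pattern carries at least as much information as another.

\begin{thm}\label{thm:main}
Let $P=\{p_n\}$ and $Q=\{q_n\}$ be patterns. The following are equivalent.
\begin{enumerate}
\item[(i)] $P$ determines every $\mu\in\M$ that $Q$ determines.
\item[(ii)] $p_n\le q_n$ for all sufficiently large $n$.
\end{enumerate}
\end{thm}
\begin{proof}
(ii) $\Rightarrow$ (i). The numbers $\min(p_n,q_n)$ form a pattern whose $n$th element is $p_n$ for large $n$. By Corollary \ref{cor:exchange} it determines the same measures as $P$. So we may assume that $p_n\le q_n$ for all $n$.

Fix $0<z<p_1$. Apply Lemma \ref{lem:compare} to $P_n$ and $Q_n$, and let $n\to\infty$ through even and through odd values. Together with \eqref{eq:range}, this gives
\begin{equation*}
s_z(\mu_Q^-)\le s_z(\mu_P^-)\le s_z(\mu_P^+)\le s_z(\mu_Q^+).
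\end{equation*}
If $Q$ determines $\mu$, the outer terms are equal. Then $P$ determines $\mu$ by \eqref{eq:criterion}.

(i) $\Rightarrow$ (ii). Suppose that $q_n<p_n$ for all $n$ in an infinite set $S\subset\N$. We may assume that the members of $S$ have the same parity. We construct a purely atomic measure which $Q$ determines and $P$ does not.

\emph{Step 1: adding an atom.} Let $\lambda$ be Lebesgue measure on $[0,1]$. Call $\eta$ \emph{$n$-admissible} if
\begin{equation*}
\ind\eta\le n\quad\text{and}\quad\bs_{P_n}(\eta-\lambda)\in C_{P_n}^\circ.
\end{equation*}
Since $C_{P_1}^\circ=(0,\infty)$ and $C_{P_2}^\circ=(0,\infty)^2$, the measure $2\delta_0$ is $1$-admissible and $2\delta_1$ is $2$-admissible.

Let $\eta$ be $n$-admissible, and put $c_i=s_{p_i}(\eta-\lambda)$. Using \eqref{eq:extend} twice, choose $t>0$ and $t'$ with
\begin{equation*}
(c_0,\ldots,c_{n-1},\,c_n+t,\,t')\in C_{P_{n+2}}^\circ.
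\end{equation*}
Let $\alpha=tR^{-p_n}\delta_R$. As $R\to\infty$,
\begin{equation*}
\bs_{P_{n+2}}(\eta+\alpha-\lambda)=\big(c_0+o(1),\ldots,c_{n-1}+o(1),\,c_n+t,\,c_{n+1}+tR^{p_{n+1}-p_n}\big).
\end{equation*}
The cone $C_{P_{n+2}}^\circ$ is open and is stable under raising the last coordinate. Hence $\eta+\alpha$ is $(n+2)$-admissible for all large $R$. Moreover, if $b<p_n$, then $s_z(\alpha)\to0$ uniformly for $0\le z\le b$.

\emph{Step 2: stability.} Let $\Delta$ be a metric for weak convergence of finite measures. If $n\ge1$ and $\ind\eta\le n$, there is $\varepsilon>0$ such that, for $\nu\in\M$,
\begin{equation}\label{eq:stable}
\max_{0\le i\le n}|s_{q_i}(\nu)-s_{q_i}(\eta)|\le\varepsilon\quad\Longrightarrow\quad\Delta(\nu,\eta)\le1/n.
\end{equation}
Otherwise Proposition \ref{prop:facts}(3) would give a measure $\nu\ne\eta$ with $\bs_{Q_n}(\nu)=\bs_{Q_n}(\eta)$ and $s_{q_n}(\nu)\le s_{q_n}(\eta)$. This contradicts Lemma \ref{lem:quad}(1).

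\emph{Step 3: the construction.} Let $m$ run through the positive integers that have the parity of $S$. Starting from $\eta_1=2\delta_0$ or $\eta_2=2\delta_1$, we define $m$-admissible measures by $\eta_{m+2}=\eta_m+\alpha_m$, with $\alpha_m$ as in Step 1.

Once $\eta_m$ is known, let $\varepsilon_m\le1$ be a number given for it by Step 2, chosen no larger than the preceding ones. Let $b_m$ be the largest of $p_{m-1}$ and the numbers $q_n$ with $n\in S$, $n\le m$. Then $b_m<p_m$. So we can place the atom $\alpha_m$ so far out that
\begin{equation}\label{eq:small}
s_z(\alpha_m)\le2^{-m}\varepsilon_m\quad\text{for }0\le z\le b_m.
\end{equation}
Since $b_m\to\infty$, the measures $\eta_m$ increase to a purely atomic measure $\mu\in\M$.

Let $\nu\in V_Q(\mu)$ and $n\in S$. For $i\le n$, \eqref{eq:small} gives
\begin{equation*}
0\le s_{q_i}(\nu)-s_{q_i}(\eta_n)=\sum_{m\ge n}s_{q_i}(\alpha_m)\le\varepsilon_n.
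\end{equation*}
By \eqref{eq:stable}, $\Delta(\nu,\eta_n)\le1/n$ for all $n\in S$. Hence $\nu=\mu$, and $Q$ determines $\mu$.

On the other hand, admissibility provides $\tau_m\in\M$ with $\bs_{P_m}(\tau_m)=\bs_{P_m}(\eta_m-\lambda)$. Thus $s_p(\tau_m)\to s_p(\mu-\lambda)$ for each $p\in P$. By Proposition \ref{prop:facts}(3) there is $\tau\in\M$ with $\tau+\lambda\in V_P(\mu)$. The measure $\tau+\lambda$ is not purely atomic, so $P$ does not determine $\mu$.
\end{proof}

In particular, Corollary \ref{cor:exchange} has a converse: two patterns that determine the same measures satisfy $p_n=q_n$ for all large $n$.

The theorem lets us measure arbitrary patterns against arithmetic progressions. Substitute $y=x^d$, as Choi and Jafari do in (\cite{CJ}, Section 4). Then $d\N_0$ determines $\mu$ exactly when the ordinary Stieltjes problem for $\{s_{dk}(\mu)\}_{k\in\N_0}$ is determinate, and the classical criteria apply to that problem. Define the \emph{critical density}
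\begin{equation*}
\theta(\mu):=\inf\{1/d~:~d>0,\ d\N_0\text{ determines }\mu\}\in[0,\infty].
\end{equation*}
The \emph{lower} and \emph{upper densities} of a pattern are $\liminf n/p_n$ and $\limsup n/p_n$.

\begin{cor}\label{cor:density}
Let $\mu\in\M$. Every pattern of lower density greater than $\theta(\mu)$ determines $\mu$. A pattern of upper density less than $\theta(\mu)$ determines none of the missing moments of $\mu$.
\end{cor}
\begin{proof}
In the first case there is a $d$ such that $d\N_0$ determines $\mu$ and $p_n\le dn$ for large $n$. In the second case there is a $d$ such that $d\N_0$ does not determine $\mu$ and $dn\le p_n$ for large $n$. Apply Theorems \ref{thm:main} and \ref{thm:dichotomy}.
\end{proof}

Since the primes have density zero, we get the following special case.

\begin{cor}
If $\mu\in\M$ is determined by its mass and its moments of prime order, then every pattern of positive lower density determines $\mu$.
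\end{cor}

\begin{remark}
(i) Example \ref{ex:exp} shows that $\theta(e^{-x}\dd x)=1/2$. At the critical value density alone cannot decide, as Example \ref{ex:three} shows.

(ii) Suppose that each $s_k(\mu)$ with $k\ge1$ is retained independently with probability $r\in(0,1)$. By the law of large numbers, almost surely all the lost entries are forced if $r>\theta(\mu)$, and almost surely none of them is forced if $r<\theta(\mu)$.
\end{remark}

\section{Hamburger Moment Completions}

In this section measures live on $\R$ and have finite moments of all orders, and completions are Hamburger moment sequences. Let $P\subset\N_0$ contain $0$ and infinitely many even numbers. Write $P_e$ and $P_o$ for its even and odd parts.

For a measure $\nu$ on $\R$, let $\bar\nu\in\M$ be its image under $x\mapsto|x|$. The image of $\operatorname{sgn}(x)\dd\nu$ has the form $f\bar\nu$, with $|f|\le1$ and $f(0)=0$. Every such pair $(\bar\nu,f)$ arises from exactly one $\nu$, and
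\begin{equation}\label{eq:fold}
s_k(\nu)=s_k(\bar\nu)\ \text{ for even }k,\qquad s_k(\nu)=s_k(f\bar\nu)\ \text{ for odd }k.
\end{equation}
For the odd entries we need a second dichotomy.

\begin{lem}\label{lem:odd}
Let $\tau\in\M$. For $z>0$ put
\begin{equation*}
D(z):=\max\big\{s_z(f\tau)~:~|f|\le1,\ s_k(f\tau)=0\text{ for all }k\in P_o\big\}.
\end{equation*}
Then $D$ vanishes either everywhere or nowhere on $\Omega=(0,\infty)\setminus P_o$.
\end{lem}
\begin{proof}
We may assume that $\tau(\{0\})=0$. Write $P_o=\{k_1<k_2<\cdots\}$. By the Hahn--Banach theorem, $D(z)$ is the distance in $L^1(\tau)$ from $x^z$ to the span of the $x^{k_i}$. Let $D_n(z)$ be the distance to the span of the first $n$ of them, and put $E_n(z)=D_n(z)/\prod_{i\le n}|z-k_i|$.

Fix $z\in\Omega$, and choose $u(x)=x^z-\sum_{i\le n}c_ix^{k_i}$ with norm $D_n(z)$. There is an $f$ with $|f|\le1$ such that $s_{k_i}(f\tau)=0$ for $i\le n$ and $\int uf\dd\tau=\int|u|\dd\tau$. Thus $uf\ge0$ almost everywhere with respect to $\tau$.

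The function $u$ has at most $n$ positive zeros, counted with multiplicity. Whatever value $f$ takes at a zero, $f\tau$ changes sign there at most once if the multiplicity is odd, and at most twice if it is even. So $f\tau$ or $-f\tau$ has type $n$. By Lemma \ref{lem:factor}, the function
\begin{equation*}
w\longmapsto |s_w(f\tau)|\Big/\prod_{i\le n}|w-k_i|
\end{equation*}
is log-convex on $\Omega$. It is at most $E_n(w)$, with equality at $w=z$. Hence $E_n$ satisfies \eqref{eq:holder} whenever the middle point is $z$. As $z$ was arbitrary, $E_n$ is log-convex.

If $P_o$ is infinite, then $D_n\to D$, and we apply Lemma \ref{lem:limit} to $P_o\cup\{0\}$. If $P_o$ has $n$ elements, then $D=D_n$, and \eqref{eq:holder} gives the conclusion directly.
\end{proof}

\begin{thm}\label{thm:hamburger}
Suppose that a partial sequence with the pattern $P$ has a Hamburger moment completion, and that its specified odd entries are zero. Then either all or none of its missing even entries are forced. The same is true of its missing odd entries.
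\end{thm}
\begin{proof}
Let $\mu$ represent one completion. By \eqref{eq:fold}, the measures that represent completions correspond to the pairs $(\tau,f)$ with $\tau\in V_{P_e}(\bar\mu)$ and $s_k(f\tau)=0$ for $k\in P_o$. Since $f=0$ is always allowed, every $\tau\in V_{P_e}(\bar\mu)$ occurs. The statement about even entries now follows from Theorem \ref{thm:dichotomy}.

Every odd entry can take the value zero. If one of them is not forced, then for some $\tau\in V_{P_e}(\bar\mu)$ the function $D$ of Lemma \ref{lem:odd} does not vanish identically. It is then positive at every missing odd position, so no missing odd entry is forced.
\end{proof}

\begin{cor}\label{cor:line}
Let $\mu$ be a measure on $\R$.

$(1)$ If both $P_e$ and $P_o$ have lower density greater than $\theta(\bar\mu)$, then $\mu$ is the only measure on $\R$ with the moments $s_k(\mu)$, $k\in P$.

$(2)$ If $\mu$ is symmetric and $P_e$ has upper density less than $\theta(\bar\mu)$, then $\mu$ is not the only such measure, and no missing even entry is forced.
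\end{cor}
\begin{proof}
(1) Let $\nu$ have the same moments as $\mu$ on $P$. By Corollary \ref{cor:density}, $\bar\nu=\bar\mu$. Let $f_1$ and $f_2$ be the functions attached to $\mu$ and $\nu$. Put $g=\pm(f_1-f_2)/2$, with the sign chosen so that $c:=-\int g\dd\bar\mu\ge0$. The positive measure $(1+g)\bar\mu+c\delta_0$ has the same moments as $\bar\mu$ on $P_o\cup\{0\}$. By Corollary \ref{cor:density} it equals $\bar\mu$. Hence $g\bar\mu=0$ and $\nu=\mu$.

(2) Every member of $V_{P_e}(\bar\mu)$ yields a symmetric measure with the specified moments. Apply Corollary \ref{cor:density}.
\end{proof}

Thus a symmetric measure has the critical density $2\theta(\bar\mu)$ among patterns whose even and odd parts have equal densities. We do not know whether Theorem \ref{thm:hamburger} holds when the specified odd entries are arbitrary. The comparison theorem and the existence of a critical density both fail for general measures on the line, as the last example shows.

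\begin{ex}
Let
\begin{equation*}
P=\{0,2,3,5\}+8\N_0\quad\text{and}\quad Q=3\N_0.
\end{equation*}
Their densities are $1/2$ and $1/3$, divided equally between the two parities, and $p_n\le q_n$ for all $n$. We construct a measure $\mu$ which, among measures on $\R$, is determined by $Q$ but not by $P$.

We use the following result of Choi and Jafari (\cite{CJ}, Lemma 3.1 and Corollary 3.6). If the Hankel matrix $H(c_0,\ldots,c_{2n})$ is positive definite, then $c_0,\ldots,c_{2n}$ extends to a positive definite sequence with arbitrarily prescribed odd entries beyond $2n$. One simply takes each further even entry large enough.

Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $\eta_0=0$. Suppose that $\eta_m$ has been chosen so that the numbers $c_k=s_k(\eta_m-\lambda)$, for $k\in P$ and $k<8m$, have a positive definite completion $\{\tilde c_k\}$. For large $t>0$ and then large $t'$, the matrix
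\begin{equation*}
H(\tilde c_0,\ldots,\tilde c_{8m-1},\ s_{8m}(\eta_m-\lambda)+t,\ 0,\ t')
\end{equation*}
is positive definite. It remains so if the first $8m$ entries are changed slightly and the last one is increased. Put
\begin{equation*}
\eta_{m+1}=\eta_m+\alpha_m,\qquad\alpha_m=tR_m^{-8m}\delta_{R_m}.
\end{equation*}
For large $R_m$, the moments of $\eta_{m+1}-\lambda$ on $P\cap[0,8m+2]$ therefore fit into a positive definite Hankel matrix. The positions $8m+3$ and $8m+5$ are odd, so the result quoted above carries the hypothesis over to $m+1$.

Let $u_j(y)=\prod_{i<j}(1-y/R_i^3)$. For $1\le j\le m$, the polynomial $u_j(x^3)^2$ has degree $6j<8m$. So for $m\ge1$ we can also take $R_m$ so large that
\begin{equation*}
s_k(\alpha_m)\le2^{-m}\quad(k<8m),\qquad\int u_j(x^3)^2\dd\alpha_m\le2^{-m}\quad(1\le j\le m).
\end{equation*}
Then $\mu=\sum_m\alpha_m$ has finite moments, and $\int u_j(x^3)^2\dd\mu\to0$ although $u_j(0)=1$.

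In an indeterminate Hamburger problem, evaluation at $0$ is bounded on polynomials in the $L^2$ norm (\cite{Akhiezer}, Chapter 2). Hence the image of $\mu$ under $x\mapsto x^3$ is determinate. This map is a bijection of $\R$, so $Q$ determines $\mu$ among measures on $\R$.

Finally, let $\tau_m$ represent the completion used at stage $m$. By the analogue of Proposition \ref{prop:facts}(3) on $\R$, a subsequence converges to a measure $\tau$ such that $\tau+\lambda$ has the same moments as $\mu$ on $P$. Since $\mu$ is purely atomic, $\tau+\lambda\ne\mu$.
\end{ex}

\end{document}
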